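\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\begin{document}

\title{\textbf{Asymptotic domination of the likelihood ratio test for the likelihood ratio order with many categories}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equality of two treatments is tested against the likelihood ratio order. Suppose that the number of categories tends to infinity with the sample size, at any rate, and that the pooled category probabilities are of comparable size, as are the two samples. Continuous responses are also allowed. We prove that the likelihood ratio test is then asymptotically dominated by an exponential average of the $z$-statistics of the collapsed $2\times2$ tables. The new test has the same asymptotic size $\alpha$ and never has smaller limiting power. Its limiting power is strictly larger along every sequence of ordered alternatives on which that of the likelihood ratio test lies in $(\alpha,1)$. The guaranteed gain is small, but on some alternatives the gain is $1-\alpha$. The Pearson and Hellinger tests are dominated as well, while the new test cannot be dominated in this sense. For arbitrary category probabilities we show that, in the Gaussian limit experiment and for $\alpha<1/2$, the chi-bar-square test can be dominated if and only if the mean of its null distribution tends to infinity.
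\end{abstract}

\section{Introduction}

Doll and Pygott (1952) compared two regimes for gastric ulcer and graded the healing in four ordered classes. The counts, from worst to best, were $(11,8,8,5)$ for the control and $(6,4,10,12)$ for the treatment. Mart\'{\i}n, Mata and Pardo (2014) used these data to ask whether the treatment is better in the likelihood ratio order. A response such as the size of an ulcer can also be graded on a much finer scale, or measured continuously, and such scales are the subject of this paper.

Let $(N_{i1},\dots,N_{iJ})$, $i=1,2$, be independent multinomial samples with sizes $n_i$ and probabilities $\pi_{ij}$. The hypotheses are
\begin{equation}
H_0:\ \pi_{1j}=\pi_{2j}\text{ for all }j,\qquad
H_1:\ \pi_{2j}/\pi_{1j}\text{ is non-decreasing in }j\text{ and not constant}. \label{hyp}
\end{equation}
We call a model \emph{ordered} if it satisfies $H_0$ or $H_1$. Dykstra, Kochar and Robertson (1995) derived the likelihood ratio test for (\ref{hyp}). Mart\'{\i}n et al.\ (2014) looked for more powerful tests in two phi-divergence families. In their simulations some members, among them the Hellinger statistic, did better at the alternatives tried. This leads to the question whether one test can do better at \emph{all} ordered alternatives.

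Fix a level $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. We say that a sequence of tests with power $\beta'$ \emph{dominates} a sequence with power $\beta$, \emph{with factor} $\kappa>1$, if along every sequence of ordered models
\begin{equation}
\beta'\ge\Psi_\kappa(\beta)-o(1),\qquad
\Psi_\kappa(\beta)=\Phi\left(\kappa\,[\Phi^{-1}(\beta)+z_\alpha]_+-z_\alpha\right). \label{dom}
\end{equation}
The function $\Psi_\kappa$ is continuous and non-decreasing on $[0,1]$. It satisfies $\Psi_\kappa(\beta)\ge\beta$, with strict inequality for $\alpha<\beta<1$. Domination thus means no asymptotic loss anywhere, and a strict gain wherever the competitor has non-trivial limiting power.

Earlier results give little reason to expect such a test. In a Gaussian problem of fixed dimension, the likelihood ratio test against a cone is admissible by the arguments of Birnbaum (1955), Stein (1956) and Eaton (1970). The uniform improvements of Berger (1989) and Men\'endez and Salvador (1991) concern null hypotheses defined by inequalities. In growing dimension, Wei, Wainwright and Guntuboyina (2019) proved that the test attains the minimax rate for monotone means, and Han, Sen and Shen (2022) expressed its power through the shift in the mean of the statistic. Power enhancement (Fan, Liao and Yao, 2015) gives a gain on particular alternatives. Without an order restriction, such gains are confined to a negligible part of each sphere of alternatives (Kock and Preinerstorfer, 2021), and the chi-square test cannot be dominated in the sense of (\ref{dom}).

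We show that the order restriction changes the answer. When $J\to\infty$, with comparable pooled category probabilities and comparable sample sizes, one explicit test dominates the likelihood ratio, Pearson and Hellinger tests simultaneously (Theorem \ref{T2}). It cannot itself be dominated (Theorem \ref{T3}). For arbitrary category probabilities we determine, in the Gaussian limit experiment and for $\alpha<1/2$, exactly when domination is possible (Theorem \ref{T4}). That experiment is also Bartholomew's (1959) problem of ordered normal means. The main tool is a non-asymptotic upper bound on the mean shift of the chi-bar-square statistic, valid on the whole cone of alternatives (Theorem \ref{T1}).

Section \ref{S2} describes the ordered models on a logit scale, and Section \ref{S3} defines the test-statistics. The theorems are in Section \ref{S4}. Section \ref{S5} evaluates the gain for a family of alternatives. The longer proofs are collected in the Appendix.

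\section{Modeling on the logit scale\label{S2}}

Write $n=n_1+n_2$, $\nu_i=n_i/n$ and $m=n_1n_2/n$. The pooled probabilities are $\pi_j=\nu_1\pi_{1j}+\nu_2\pi_{2j}$, and the cut points are $t_j=\pi_1+\dots+\pi_j$. Except in Theorem \ref{T4}, limits are taken along sequences of ordered models such that, for some constant $C$,
\begin{equation}
n\to\infty,\qquad J\to\infty,\qquad \min(\nu_1,\nu_2)\ge\frac1C,\qquad \frac1{CJ}\le\pi_j\le\frac CJ\quad\text{for all }j. \tag{A}
\end{equation}
No relation between $J$ and $n$ is imposed. We also allow two continuous distributions with monotone density ratio. In that case we put $J=\infty$, drop the condition on $\pi_j$, regard every $t\in[0,1]$ as a cut point, and give each observation its own column. Let
\[
M=\min(J,n),\qquad \ell=\log M,\qquad \bar x=\min(x,1-x).
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

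Put $g=(\pi_{1j}-\pi_{2j})/\pi_j$ on $(t_{j-1},t_j]$. The model is ordered if and only if $g$ is non-increasing. The table can be generated by grouping, at the cut points, two samples on $[0,1]$ with densities
\begin{equation}
f_1=1+\nu_2g,\qquad f_2=1-\nu_1g. \label{dens}
\end{equation}
In the continuous case the pooled distribution function transforms the data to the form (\ref{dens}). In both cases $|g|\le C$, and $F(x)=\sqrt m\int_0^xg$ is concave with $F(0)=F(1)=0$.

For a function $h$ on $[0,1]$ vanishing at both ends, define
\[
h^*(s)=\frac{h(x)}{\sqrt{x(1-x)}},\qquad s=\logit x .
\]
If $h$ is a Brownian bridge, then $h^*$ is the stationary Gaussian process with covariance function $r(s)=e^{-|s|/2}$. We denote this process by $\xi$. The \emph{signal} of the model is $\zeta=F^*$.

Let $\mu$ be the image on the logit scale of the finite measure $\sqrt{t(1-t)}\,d(-F')(t)$. Since $F(x)=\int(x\wedge t-xt)\,d(-F')(t)$, we have
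\begin{equation}
\zeta(s)=\int r(s-s')\,\mu(ds'),\qquad \int_0^1h'F'=\int h^*\,d\mu, \label{pot}
\end{equation}
the second identity holding for $h$ as above with $h'\in L^2$. Moreover,
\begin{equation}
\zeta(s)\ge\zeta(s')\,r(s-s'),\qquad \zeta(s)\le C(1+\|\zeta\|_\infty)\,e^{(\ell-|s|)/2}. \label{har}
\end{equation}
The first inequality follows from (\ref{pot}), and so holds for $h^*$ whenever $h$ is concave and Lipschitz. The second follows from $F(x)\le C\sqrt n\,\bar x$ when $M=n$, and from the linearity of $F$ on the two end cells when $M=J$.

\section{Phi-divergence and exponential test-statistics\label{S3}}

Let $x_j=n^{-1}\sum_{k\le j}(N_{1k}+N_{2k})$, and let $R$ be the polygon on $[0,1]$ with $R(0)=0$ and nodes
\[
R(x_j)=\sqrt m\sum_{k\le j}\left(\frac{N_{1k}}{n_1}-\frac{N_{2k}}{n_2}\right).
\]
Put $Z=R^*$ and $\X=\{\logit x_j:0<x_j<1\}$. Then $Z(\logit x_j)$ is the signed root of Pearson's statistic for the $2\times2$ table obtained by cutting after column $j$.

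Let $\overline{\boldsymbol p}=(N_{ij}/n)$. Let $\widehat{\boldsymbol p}$ and $\widetilde{\boldsymbol p}$ be the maximum likelihood estimators of $(\nu_i\pi_{ij})$ under $H_0$ and under the order restriction, empty columns being deleted. With $d_\phi(\boldsymbol p,\boldsymbol q)=\sum q_{ij}\phi(p_{ij}/q_{ij})$, the families of Mart\'{\i}n et al.\ (2014) are
\[
S_\phi=\frac{2n}{\phi''(1)}d_\phi(\widetilde{\boldsymbol p},\widehat{\boldsymbol p}),\qquad
T_\phi=\frac{2n}{\phi''(1)}\left(d_\phi(\overline{\boldsymbol p},\widehat{\boldsymbol p})-d_\phi(\overline{\boldsymbol p},\widetilde{\boldsymbol p})\right).
\]
We take $\phi$ fixed and convex, with $\phi''(1)>0$ and $\phi(x)=\frac12\phi''(1)(x-1)^2+O(|x-1|^3)$ as $x\to1$.

The estimator $\widetilde{\boldsymbol p}$ keeps the column totals. It replaces the proportions $N_{1j}/(N_{1j}+N_{2j})$ by their non-increasing isotonic regression, weighted by those totals (Dykstra et al., 1995). The proportions equal $\nu_1(1+\nu_2R'/\sqrt m)$. Hence, if $L$ is the least concave majorant of $R$,
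\begin{equation}
S_\phi=\frac{2n}{\phi''(1)}\int_0^1\left[\nu_1\phi\Big(1+\frac{\nu_2L'}{\sqrt m}\Big)+\nu_2\phi\Big(1-\frac{\nu_1L'}{\sqrt m}\Big)\right]dx. \label{Sphi}
\end{equation}
Pearson's statistic is $X^2=\int L'^2$. The likelihood ratio statistic $G^2$ is $S_\phi$ with $\phi(x)=x\log x-x+1$, because $\overline{\boldsymbol p}$ and $\widetilde{\boldsymbol p}$ have the same row sums on each pooled block.

For a finite set $\A\subset\mathbb R$ and a function $y$ on it, consider the polygon through $(0,0)$, $(1,0)$ and the points $(x,y(s)\sqrt{x(1-x)})$, $s=\logit x\in\A$. Let $\dot y$ be its derivative and $L_y$ its least concave majorant. We regard $\dot y$ as an element of the Euclidean space of step functions in $L^2[0,1]$ with these break points and zero integral. In that space $\dot\xi$ is standard normal. If $\Pi$ is the projection on the cone of non-increasing elements, the standard descriptions of isotonic regression (Robertson, Wright and Dykstra, 1988) give
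\[
Q_\A(y):=\|\Pi\dot y\|^2=\int L_y'^2=\min\left\{\int h'^2:\ h(0)=h(1)=0,\ h^*\ge y\text{ on }\A\right\}.
\]
Thus $X^2=Q_\X(Z)$. The last expression shows that $Q_\A^{1/2}$ is monotone and sublinear in $y$, and that
\begin{equation}
Q_{\A\cup\B}\le Q_\A+Q_\B,\qquad Q_\A(y)\le\Big(1+\frac{b-a}4\Big)\max_\A y^2\quad\text{if }\A\subset[a,b]. \label{Qprop}
\end{equation}
For the first bound, take the maximum of the two minimizers. For the second, apply (\ref{pot}) to $\mu=\frac12\delta_a+\frac12\delta_b+\frac14\mathrm{Leb}_{[a,b]}$, whose signal equals $1$ on $[a,b]$.

The law of $Q_\X(\xi)$, with $\X$ held fixed, is the chi-bar-square law with estimated weights used by Mart\'{\i}n et al.\ (2014). Let $c_\alpha$ be its upper $\alpha$-quantile. By a \emph{divergence test} we mean a test that rejects when one of the following statistics exceeds $c_\alpha$:
\begin{itemize}
\item $S_\phi$ with $\phi(0)=\phi(0+)<\infty$. This covers $G^2$, $X^2$, the Hellinger statistic and all power divergences with index $\lambda>-1$.
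\item Any $S_\phi$ or $T_\phi$, provided that $J\le n^{1/6}$.
\end{itemize}

The competitor we propose is
\begin{equation}
U=\int_{-\ell}^{\ell}\left(e^{Z(s)-1/2}-1\right)ds. \label{U}
\end{equation}
The $U$-test rejects when $U>z_\alpha\sqrt{8v\ell}$, where
\[
v=\frac14\int(e^{r(s)}-1)\,ds=\sum_{k\ge1}\frac1{k\cdot k!}=1.3179\ldots
\]
Exponential averages of this type are familiar in change-point testing, where Andrews and Ploberger (1994) obtained them by maximizing a weighted average power. Our concern is the comparison at each individual alternative.

\section{Asymptotic results\label{S4}}

Define
\[
\gamma=\frac4{3\sqrt{2\pi}},\qquad q(z)=\gamma z+\frac{z^2}4+\frac{3\gamma z^3}{16},\qquad \Delta=\int_{\mathbb R}q(\zeta(s))\,ds .
\]

\begin{theorem}\label{T1}
Let $\A$ be any finite set, and let $\zeta$ be given by (\ref{pot}) for any finite measure $\mu\ge0$. Then $Q_\A(\xi+\zeta)-Q_\A(\xi)$ has variance at most $4\|\dot\zeta\|^2\le8\Delta$, and
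\[
\E\left[Q_\A(\xi+\zeta)-Q_\A(\xi)\right]\le\Delta\le\gamma\int_{\mathbb R}\left(e^{\zeta(s)}-1\right)ds .
\]
\end{theorem}

\begin{proof}
The gradient of $\|\Pi\dot y\|^2$ is $2\Pi\dot y=2L_y'$. Since $L_y'$ is constant between break points, (\ref{pot}) gives
\begin{equation}
\frac d{du}Q_\A(\xi+u\zeta)=2\int_0^1L_{\xi+u\zeta}'F'=2\int L_{\xi+u\zeta}^*\,d\mu. \label{der}
\end{equation}
For a function $y$ on $\mathbb R$, let $\widehat y$ be the pointwise infimum of all functions $Ae^{-s/2}+Be^{s/2}$ lying above $y$. These correspond to the affine functions $A(1-x)+Bx$ on $[0,1]$, so $L_y^*\le\widehat y$ for $y=\xi+u\zeta$. By Lemma \ref{L1}, the mean of (\ref{der}) is at most
\[
\iint r(s'-s)\,q'(u\zeta(s'))\,ds'\,\mu(ds)=\int\zeta\,q'(u\zeta)=\frac d{du}\int q(u\zeta).
\]
Integration over $u\in[0,1]$ bounds the mean shift by $\Delta$. Since $1/(4\gamma)<0.47$, we have for $z\ge0$
\begin{equation}
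e^z-1-\frac{q(z)}\gamma\ge z^2\Big(0.03-\frac z{48}+\frac{z^2}{24}\Big)\ge0, \label{qexp}
\end{equation}
which gives the bound on $\Delta$.

The map $\Pi$ is a contraction, so the gradient of the difference with respect to $\dot\xi$ has norm at most $2\|\dot\zeta\|$. The Gaussian Poincar\'e inequality bounds the variance by $4\|\dot\zeta\|^2$; compare Han et al.\ (2022). Finally, $(r*r)(s)=(2+|s|)r(s)\ge2r(s)$, so
\[
\|\dot\zeta\|^2\le\int F'^2=\int\zeta\,d\mu\le\frac12\int\zeta^2\le2\Delta .
\]
\end{proof}

The next theorem is the main result.

\begin{theorem}\label{T2}
Assume (A), and consider any divergence test as defined in Section \ref{S3}, for instance the likelihood ratio test.
\begin{enumerate}
\item[(a)] Under $H_0$, the rejection probabilities of this test and of the $U$-test both tend to $\alpha$.
\item[(b)] The $U$-test dominates it, in the sense of (\ref{dom}), with factor
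\[
\kappa=\sqrt{\frac{27\pi}{64v}}=1.0028\ldots
\]
\item[(c)] There are ordered alternatives satisfying (A) along which the power of the $U$-test tends to $1$, while that of the divergence test is at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the powers by $\beta_U$ and $\beta_\phi$. If $\|\zeta\|_\infty\ge\ell^{1/8}$, then $\beta_U\to1$ by Proposition \ref{P}(c), and (\ref{dom}) holds. By passing to subsequences we may therefore assume $\|\zeta\|_\infty\le\ell^{1/8}$.

Let $\G=\{\logit(j/M):1\le j<M\}$. By Proposition \ref{P}(a), the divergence statistic equals $Q_\G(\xi+\zeta)+o_p(\sqrt\ell)$, and $c_\alpha=\ell+z_\alpha\sqrt{3\ell}+o_p(\sqrt\ell)$. By Lemma \ref{L2}, $(Q_\G(\xi)-\ell)/\sqrt{3\ell}$ is asymptotically standard normal. Together with Proposition \ref{P}(b), this proves (a).

Theorem \ref{T1} gives $Q_\G(\xi+\zeta)\le Q_\G(\xi)+\Delta+O_p(\sqrt\Delta)$. Considering subsequences on which $\Delta/\sqrt\ell$ converges in $[0,\infty]$, we obtain
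\begin{equation}
\beta_\phi\le\Phi\left(\Delta/\sqrt{3\ell}-z_\alpha\right)+o(1). \label{up}
\end{equation}

Now apply Proposition \ref{P}(b) with $w=q(\zeta)/\gamma$. This is permitted by (\ref{qexp}) and because $\|w\|_\infty=O(\ell^{3/8})$. By (\ref{har}), the integral of $w$ over $|s|>\ell-20\log\ell$ is $O(\ell^{3/8}\log\ell)=o(\sqrt\ell)$. Hence
\begin{equation}
\beta_U\ge\Phi\left(\frac{\Delta}{\gamma\sqrt{8v\ell}}-z_\alpha\right)-o(1)=\Phi\left(\frac{\kappa\Delta}{\sqrt{3\ell}}-z_\alpha\right)-o(1), \label{low}
\end{equation}
since $\kappa^2=3/(8v\gamma^2)$. Inequalities (\ref{up}) and (\ref{low}) prove (b).

For (c), take $\pi_j=1/J$, or the continuous model, and let $\mu$ be a mass $\ell^{1/8}$ at the logit of a cut point nearest to $1/2$. Then $\|g\|_\infty\to0$, so (\ref{dens}) defines a model. As $\|\zeta\|_\infty=\ell^{1/8}$, both Proposition \ref{P}(c) and (\ref{up}) apply, and $\Delta=O(\ell^{3/8})$.
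\end{proof}

The proof applies equally if $c_\alpha$ is replaced by any deterministic critical value giving asymptotic size $\alpha$. The gain is therefore not an effect of the chi-bar-square calibration. Nor can the improvement be repeated.

\begin{theorem}\label{T3}
Assume (A), and restrict attention to models with $\pi_j=1/J$, or to continuous models. No sequence of tests of asymptotic level $\alpha$ dominates the $U$-test with any factor greater than $1$.
\end{theorem}

The proof is in Appendix \ref{PT3}.

We finally allow arbitrary positive pooled probabilities. Fix them and $J$, and let $n_1,n_2\to\infty$ with $\zeta$ fixed. The statistics $Z(\logit x_j)$ converge in law to the observation
\begin{equation}
Z=\xi+\zeta\quad\text{on }\A=\{\logit t_j:1\le j<J\}, \label{lim}
\end{equation}
where $\zeta$ is given by (\ref{pot}) with an arbitrary $\mu\ge0$ on $\A$, and $H_0$ is $\mu=0$. This is the problem of $J$ ordered normal means with weights $\pi_j$, after removal of the general mean. Its likelihood ratio test is the chi-bar-square test, which rejects for large $Q_\A(Z)$. Let $\delta=\E Q_\A(\xi)$ be the mean of the chi-bar-square law.

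\begin{theorem}\label{T4}
Let $\alpha<1/2$, and consider any sequence of experiments (\ref{lim}).
\begin{enumerate}
\item[(a)] If $\delta\to\infty$, there are tests of asymptotic size $\alpha$ that dominate the chi-bar-square test of size $\alpha$. The factor can be taken to be an absolute constant $\kappa_0>1$.
\item[(b)] If $\delta$ does not tend to infinity, no tests of asymptotic level $\alpha$ dominate it with any factor greater than $1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{PT4}. The test in (a) is an explicit perturbation of $Q_\A$. We do not claim that $U$ serves for arbitrary probabilities.

\section{Numerical example\label{S5}}

The factor in Theorem \ref{T2} has to hold for all alternatives, and particular ones give much more. Let $\mu$ consist of $k$ masses of a fixed size $b$, with $k$ of order $\sqrt\ell$, separated as in Appendix \ref{PT3}. The ratio $\pi_{2j}/\pi_{1j}$ is then a staircase with $k$ steps, and
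\[
\Delta\sim k\Big(4\gamma b+\frac{b^2}2+\frac{\gamma b^3}4\Big),\qquad \int(e^\zeta-1)\sim4k\sum_{j\ge1}\frac{b^j}{j\cdot j!}.
\]
Proposition \ref{P}(b) now applies with $w=e^\zeta-1$. So (\ref{low}) holds with $\kappa$ replaced by $\kappa(b)=\lim\kappa\gamma\int(e^\zeta-1)/\Delta$. In Table \ref{tab}, $k$ is chosen so that the bound (\ref{up}) tends to $1/2$. The entries are evaluations of these formulas, rounded down.

\begin{table}[htbp]\centering
\begin{tabular}{lccccc}\hline
Step size $b$ & 1 & 2 & 3 & 4 & 5\\\hline
$\kappa(b)$ & 1.018 & 1.073 & 1.217 & 1.506 & 2.039\\
Divergence tests, power at most & 0.50 & 0.50 & 0.50 & 0.50 & 0.50\\
$U$-test, power at least & 0.51 & 0.54 & 0.63 & 0.79 & 0.95\\\hline
\end{tabular}
\caption{Bounds on the limiting power at staircase alternatives, $\alpha=0.05$.\label{tab}}
\end{table}

\section{Concluding remark}

Under (A), the likelihood ratio test for the likelihood ratio order can be improved asymptotically at all alternatives at once, and the improving statistic needs no order restricted estimator. The results are first-order limits, and the quantity that must be large is $\log\min(J,n)$. They give no guarantee for a particular table with four columns. Indeed, Theorem \ref{T4}(b) excludes such a domination in the limit experiment with fixed $J$. We have not determined the largest possible factor $\kappa$, and we have not studied the accuracy of the normal critical value for $U$ in small samples.

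\appendix
\section{Appendix}

We write $I=[-\ell+20\log\ell,\ \ell-20\log\ell]$, and $N$ denotes a standard normal variable.

\subsection{Lemma\label{L1}}

For every finite measure $\mu\ge0$, with signal $\zeta$, and every $s$,
\[
\E\,\widehat{(\xi+\zeta)}(s)\le\frac12\int r(s'-s)\,q'(\zeta(s'))\,ds'
\qquad\text{and}\qquad
\E\,\widehat{(\xi+\zeta)}(s)\le2\gamma+\zeta(s).
\]

\begin{proof}
The map $y\mapsto\widehat y$ commutes with translations and with reflection, and the law of $\xi$ is invariant under both. So let $s=0$. The number $\widehat y(0)$ is the value at $t=1$ of the least concave majorant of $\sqrt t\,y(\log t)$ on $(0,\infty)$. It is a supremum over chords, hence a supremum of linear functionals of $y$. The process $W(t)=\sqrt t\,\xi(\log t)$ is a Brownian motion. We use two known facts about its concave majorant $K$.
\begin{itemize}
\item $K$ is piecewise linear, its vertices accumulate only at $0$ and $\infty$, and a fixed $t$ lies almost surely inside a segment $(a_t,b_t)$ (Groeneboom, 1983).
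\item The pair $(K(1),K(1)-W(1))$ is exchangeable, and its sum has the $\chi_5$ distribution (Ouaki and Pitman, 2022, Proposition 1.2 and the formulas following it).
\end{itemize}
The second fact gives $\E K(1)=\frac12\E\chi_5$ and $\E K(1)^2=\E(K(1)-W(1))^2$. Therefore
\begin{equation}
\E K(1)=2\gamma,\qquad \E[K(1)W(1)]=\tfrac12. \label{OP}
\end{equation}
As $\int r=4$, this settles the case $\mu=0$. Let $z=\zeta(0)>0$.

\emph{Step 1: reduction to one mass.} Since $\zeta^2\ge2zr\zeta-z^2r^2$, the first assertion follows from
\begin{equation}
\E\,\widehat{(\xi+\zeta)}(0)\le2\gamma+\frac14\int r\zeta+\frac{9\gamma}{32}\left(2z\int r^2\zeta-z^2\int r^3\right). \label{lin}
\end{equation}
For fixed $z$, the left side is convex in $\mu$ and the right side is affine. The measure $\mu$ is the mixture of the point masses $(z/r(\sigma))\delta_\sigma$ with respect to the probability $z^{-1}r(\sigma)\mu(d\sigma)$, and each of these has signal $z$ at $0$. By Jensen's inequality it suffices to prove (\ref{lin}), and the second assertion, for such a mass. By reflection we take $\sigma\ge0$.

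Put $\tau=e^\sigma$ and $\omega=(2+\sigma)/4$. Direct integration gives
\[
\int r\zeta=4\omega z,\qquad\int r^2\zeta=z\Big(\frac83-\frac4{3\sqrt\tau}\Big),\qquad\int r^3=\frac43 .
\]
Also $\sqrt t\,\zeta(\log t)=z(t\wedge\tau)$. If $K_u$ is the concave majorant of $W(t)+u(t\wedge\tau)$, then (\ref{lin}) becomes
\begin{equation}
\E K_z(1)\le2\gamma+\omega z+\frac{3\gamma}8\Big(3-\frac2{\sqrt\tau}\Big)z^2. \label{one}
\end{equation}

\emph{Step 2: the derivative in the drift.} The function $u\mapsto K_u(1)$ is a supremum of affine functions, one for each chord. The supremum is attained by the segment $(a,b)$ of $K_u$ that contains $1$. The corresponding slope,
\[
\Theta_u=a+\frac{1-a}{b-a}\,(b\wedge\tau-a)\in[0,1],
\]
is a subgradient. Hence $\E K_z(1)=2\gamma+\int_0^z\E\Theta_u\,du$, which proves the second assertion. By the Cameron--Martin formula,
\begin{equation}
\E\Theta_u=\E\left[\Theta_0\,e^{uW(\tau)-u^2\tau/2}\right]. \label{CM}
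\end{equation}

\emph{Step 3: $\E\Theta_0\le\omega$.} Let $\Gamma(t)=a_t+(t-a_t)^2/(b_t-a_t)$. Then
\[
\E\Theta_0=\E\Gamma(1)+\int_1^\tau\rho(t)\,dt,\qquad\rho(t)=\E\left[\frac{1-a_1}{b_1-a_1}\,1\{b_1>t\}\right].
\]
For $\tau=1$, differentiate $\E K_u(1)=\E[K(1)e^{uW(1)-u^2/2}]$ at $u=0$. With (\ref{OP}) this gives $\E\Gamma(1)=\frac12$.

The function $\Gamma$ extends continuously to the vertices, where it equals $t$, and $\Gamma(0+)=0$. Its derivative is $2(t-a_t)/(b_t-a_t)$, which has mean $2\rho(1)$ by Brownian scaling. So $\E\Gamma(1)=2\rho(1)$, and $\rho(1)=\frac14$.

For $t>1$, the events $\{b_1>t\}$ and $\{a_t<1\}$ both say that $1$ and $t$ lie in the same segment. By scaling again,
\[
\rho(t)=\E\frac{(1-a_t)_+}{b_t-a_t}=\E\frac{(1/t-a_1)_+}{b_1-a_1}\le\frac{\rho(1)}t .
\]
Thus $\E\Theta_0\le\frac12+\frac14\log\tau=\omega$.

\emph{Step 4: positive drift.} Since $\Phi'(0)=3\gamma/4$, inequality (\ref{one}) follows from
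\begin{equation}
\E\Theta_u\le\omega+\Phi'(0)\Big(3-\frac2{\sqrt\tau}\Big)u,\qquad u\ge0. \label{slope}
\end{equation}
This is trivial if $\omega\ge1$. Suppose $\omega<1$, that is, $\sqrt\tau<e$. View $\Theta_0$ as a randomized test of level $\omega\ge\frac12$. By (\ref{CM}), the Neyman--Pearson lemma and the concavity of $\Phi$ on $[0,\infty)$,
\[
\E\Theta_u\le\Phi\left(\Phi^{-1}(\omega)+u\sqrt\tau\right)\le\omega+\Phi'(\Phi^{-1}(\omega))\sqrt\tau\,u .
\]
If $1\le\sqrt\tau\le2$, then $\sqrt\tau\le3-2/\sqrt\tau$, and (\ref{slope}) follows. If $2<\sqrt\tau<e$, then $\omega>(1+\log2)/2>0.846>\Phi(1)$. The coefficient of $u$ is then at most $\Phi'(0)\sqrt e<2\Phi'(0)<\Phi'(0)(3-2/\sqrt\tau)$.
\end{proof}

\subsection{Lemma\label{L2}}

Call a finite set $\A$ \emph{regular} if $\A\subset[-\ell-\log\ell,\ell+\log\ell]$ and every point of $I$ is within $\ell^{-8}$ of $\A\cap I$. Let $\A$ and $\B$ be regular.
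\begin{enumerate}
\item[(a)] Suppose that $|y_1|,|y_2|\le\ell^{1/7}$, and that $|y_1(s')-y_2(s)|\le3\ell^{-2}$ whenever $s,s'\in I$ and $|s-s'|\le\ell^{-8}$. Then $|Q_\A(y_1)-Q_\B(y_2)|\le C\ell^{2/7}\log\ell$.
\item[(b)] $(Q_\A(\xi)-\ell)/\sqrt{3\ell}$ converges in law to $N$.
\end{enumerate}

\begin{proof}
(a) Let $L_{y_1}$ be the majorant for $\A$. Given $s\in I$, choose $s'\in\A\cap I$ within $\ell^{-8}$ of it. By (\ref{har}),
\[
L_{y_1}^*(s)\ge y_1(s')_+\,r(s-s')\ge y_2(s)-4\ell^{-2}.
\]
Sublinearity and (\ref{Qprop}) give $Q_{\B\cap I}(y_2)^{1/2}\le Q_\A(y_1)^{1/2}+C\ell^{-3/2}$. Also by (\ref{Qprop}), $Q_\A(y_1)\le C\ell^{9/7}$ and $Q_\B(y_2)\le Q_{\B\cap I}(y_2)+C\ell^{2/7}\log\ell$. This proves one inequality, and the other follows by symmetry.

(b) Standard Gaussian maximal bounds give, for $s,s'\in[-2\ell,2\ell]$,
\begin{equation}
\sup|\xi(s)|=O_p(\sqrt{\log\ell}),\qquad\sup_{|s-s'|\le\ell^{-8}}|\xi(s)-\xi(s')|=O_p(\ell^{-4}\sqrt{\log\ell}). \label{mod}
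\end{equation}
The grid $\G$ is regular for large $M$, so by (a) it suffices to treat $\A=\G$. Then $Q_\G(\xi)$ has the chi-bar-square law for $M$ equal weights. Its number of degrees of freedom is distributed as the number of cycles of a uniform permutation of $M$ objects, minus one (Robertson et al., 1988, Chapter 2). Hence $Q_\G(\xi)$ is distributed as $\sum_{j=2}^M\epsilon_jN_j^2$, with $\epsilon_j$ Bernoulli$(1/j)$ and $N_j$ standard normal, all independent. The mean is $\ell+O(1)$, the variance is $3\ell+O(1)$, and the third absolute central moments sum to $O(\ell)$. Lyapunov's theorem applies.
\end{proof}

\subsection{Lemma\label{L3}}

Assume (A) and $\|\zeta\|_\infty\le\ell^{1/8}$. The data and $\xi$ can be constructed on one probability space so that, with probability tending to one,
\[
\X\text{ is regular},\qquad\sup_{\mathbb R}|Z|\le\ell^{1/7},\qquad\sup_I|Z-\xi-\zeta|\le\ell^{-2}.
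\]

\begin{proof}
Let $F_i$ be the distribution function of $f_i$ in (\ref{dens}). The empirical process of the ungrouped sample $i$ is $e_i(t)=\mathbb U_i(F_i(t))$, where $\mathbb U_1,\mathbb U_2$ are independent uniform empirical processes. As $t$ runs over the cut points, the nodes of $R$ are given by
\begin{equation}
x=t+\frac{\sqrt{\nu_1}e_1(t)+\sqrt{\nu_2}e_2(t)}{\sqrt n},\qquad R(x)=F(t)+\sqrt{\nu_2}e_1(t)-\sqrt{\nu_1}e_2(t). \label{nodes}
\end{equation}
By the weighted approximation of Cs\"org\H{o}, Cs\"org\H{o}, Horv\'ath and Mason (1986), with exponent $1/5$, there are independent Brownian bridges $B_i$ such that
\begin{equation}
\sup_{\bar u\ge1/n_i}\frac{(n_i\bar u)^{1/5}\,|\mathbb U_i(u)-B_i(u)|}{\sqrt{\bar u}}=O_p(1). \label{cchm}
\end{equation}
Put $\xi=\sqrt{\nu_2}B_1^*-\sqrt{\nu_1}B_2^*$ and $\varepsilon=\max(1/n,1/(M\ell))$.

\emph{The whole range.} With probability tending to one, all interior nodes have $\bar x\ge\varepsilon$. This is trivial if $\varepsilon=1/n$. Otherwise $M=J$ and both end cells have expected count at least $\ell/C$, so it follows from Chebyshev's inequality. Thus $\X\subset[-\ell-\log\ell,\ell+\log\ell]$.

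We have $\sup_{\bar u\le1/n_i}|\mathbb U_i(u)|=O_p(n^{-1/2})$ and $\sup_{\bar u\le\varepsilon}|B_i(u)|=O_p(\sqrt\varepsilon)$. Together with (\ref{mod}), (\ref{cchm}) and the boundedness of $f_i$, these give
\begin{equation}
|e_i(t)|\le O_p(\sqrt{\log\ell})\sqrt{\bar t+\varepsilon}\qquad\text{uniformly in }t. \label{crude}
\end{equation}
By (\ref{nodes}), $|x-t|\le\frac12(\bar t+\varepsilon)+O_p(\log\ell)/n$. Hence $\bar t+\varepsilon\le O_p(\log\ell)\,\bar x$ at interior nodes, and $|Z|=O_p(\ell^{1/8}\sqrt{\log\ell})$ uniformly on $\X$. The bound extends between nodes because $\sqrt{x(1-x)}$ is concave.

\emph{The central range.} Let $\logit t$ be within distance $1$ of $I$. Then $\bar t\ge c\ell^{20}/M$, so consecutive cut points are $O(\ell^{-20})$ apart on the logit scale. We have $|F_i(t)-t|\le C\ell^{1/8}\sqrt{\bar t/n}$. With (\ref{crude}), this shows that the logits of $F_i(t)$ and of $x$ are uniformly within $O_p(\ell^{-9})$ of $\logit t$. The gaps of $\X$ that meet $I$ are therefore $O_p(\ell^{-9})$, and $\X$ is regular.

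In this range $(n\bar t)^{-1/5}=O(\ell^{-4})$, and $\zeta$ is Lipschitz with constant $\ell^{1/8}$. So (\ref{mod}), (\ref{nodes}) and (\ref{cchm}) give $Z=\xi+\zeta+O_p(\ell^{-3})$ uniformly at these nodes. Between two such nodes, $Z$ is a combination of its two nodal values with non-negative weights of sum $1+O_p(\ell^{-9})$. The estimate thus holds on all of $I$.
\end{proof}

\subsection{Proposition\label{P}}

Assume (A). In (a) and (b), assume also $\|\zeta\|_\infty\le\ell^{1/8}$ and use the construction of Lemma \ref{L3}.
\begin{enumerate}
\item[(a)] The statistic of a divergence test equals $Q_\G(\xi+\zeta)+o_p(\sqrt\ell)$, and $c_\alpha=\ell+z_\alpha\sqrt{3\ell}+o_p(\sqrt\ell)$.
\item[(b)] Let $U_0=\int_I(e^{\xi-1/2}-1)$. Then $U_0/\sqrt{8v\ell}$ converges in law to $N$, and under $H_0$ we have $U=U_0+o_p(\sqrt\ell)$. If $w$ is deterministic, $0\le w\le e^\zeta-1$, $\|w\|_\infty=o(\sqrt\ell)$ and $\Omega=\int_Iw$, then
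\[
U\ge U_0+\Omega-o_p(\sqrt\ell+\Omega).
\]
\item[(c)] If $\|\zeta\|_\infty\ge\ell^{1/8}$, then $U/\sqrt\ell\to\infty$ in probability.
\end{enumerate}
For continuous data under $H_0$, the resulting normal limit of $X^2$ goes back to Groeneboom and Pyke (1983).\medskip

\begin{proof}
(a) Work on the event of Lemma \ref{L3}. Lemma \ref{L2}(b) holds for every sequence of regular sets, which gives the expansion of $c_\alpha$. Lemma \ref{L2}(a) and (\ref{mod}) give $X^2=Q_\G(\xi+\zeta)+o_p(\sqrt\ell)$.

The concave function $L$ satisfies $0\le L(x)\le\ell^{1/7}\sqrt{\bar x}$. So $|L'(x)|\le L(x)/\bar x\le\ell^{1/7}\bar x^{-1/2}$, and also $|L'|\le C\sqrt n$. The arguments of $\phi$ in (\ref{Sphi}) lie in $[0,C]$. If $\phi(0)<\infty$, the cubic remainder bound for $\phi$ holds on all of this interval. Hence
\[
|S_\phi-X^2|\le\frac C{\sqrt n}\int_0^1\min\left(\ell^{3/7}\bar x^{-3/2},n^{3/2}\right)dx\le C\ell^{2/7}.
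\]

If $J\le n^{1/6}$, Chebyshev's inequality shows that all $x_j-x_{j-1}\ge c/J$ with probability tending to one. Then $|R'|,|L'|\le C\ell^{1/7}J$. All ratios between corresponding entries of $\overline{\boldsymbol p}$, $\widehat{\boldsymbol p}$ and $\widetilde{\boldsymbol p}$ are thus $1+O(\eta)$, where $\eta=\ell^{1/7}J/\sqrt n$. Up to errors $O(n\eta^3)=O(\ell^{3/7})$, Taylor expansion gives $S_\phi=X^2$ and $T_\phi=\int R'^2-\int(R'-L')^2=X^2$.

(b) The stationary process $e^{\xi-1/2}$ has mean $1$ and covariance function $e^r-1$, whose integral is $4v$. Since $r$ is integrable and $|I|\sim2\ell$, the central limit theorem for functionals of stationary Gaussian processes (Breuer and Major, 1983, in its continuous-time form) gives the limit of $U_0$. By Lemma \ref{L3}, with probability tending to one,
\[
U\ge e^{-\ell^{-2}}\int_Ie^{\xi-1/2}(1+w)-|I|-40\log\ell .
\]
The variable $\int_Ie^{\xi-1/2}w$ has mean $\Omega$ and variance at most $4v\int_Iw^2=o(\sqrt\ell\,\Omega)$. This proves the lower bound.

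Under $H_0$, the integral over $I$ in (\ref{U}) is $U_0+o_p(1)$ by Lemma \ref{L3}. Given the column totals, $\sqrt m\,R(x_j)$ is a centred hypergeometric variable with $nx_j$ draws. Hoeffding's (1963) bound, applied to the draws or to their complement, gives at the nodes
\[
\E\left[e^{uR(x)}\mid\text{column totals}\right]\le\exp\left(\frac{u^2\bar x}{8\nu_1\nu_2}\right).
\]
By H\"older's inequality and the concavity of $\bar x$, this holds for all $x$. So $\E e^{Z(s)}\le C$ for all $s$, and the rest of the integral in (\ref{U}) is $O_p(\log\ell)$.

(c) Let $b=\|\zeta\|_\infty$ be attained at $s_0=\logit t_0$. By symmetry assume $t_0\le1/2$. Since $F(x)\le C\sqrt n\,x$, we have $nt_0\ge cb^2\to\infty$. For finite $J$, the signal increases on the first cell, so $t_0\ge1/(CJ)$. Hence there is a unit interval $I_0\subset[-\ell,\ell]$ at bounded distance from $s_0$. By (\ref{har}), $\zeta\ge cb$ within distance $1$ of $I_0$. For $\logit x\in I_0$ we have $ct_0\le x\le Ct_0$ and $1-x\ge c$.

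For every fixed $A$, the maximal inequality for the uniform empirical process gives $\sup_{t\le At_0}|e_i(t)|=O_p(\sqrt{t_0})$. The cells have width $O(t_0)$. By (\ref{nodes}), the nodes of $R$ that determine $Z$ on $I_0$ therefore come from points $(t,F(t))$, moved by $o_p(t_0)$ horizontally and by $O_p(\sqrt{t_0})$ vertically, uniformly. The same is true between nodes. For finite $J$ this is because $F$ is linear on each cell. For continuous data it is because the nodes are $1/n$ apart and $R$ changes by $O(n^{-1/2})$ between them. Thus $Z\ge cb-O_p(1)$ on $I_0$, and $U\ge\exp(c\ell^{1/8}-O_p(1))-2\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}\label{PT3}}

We show that the $U$-test is asymptotically most powerful against a mixture, using the usual second moment calculation (Ingster and Suslina, 2003). Let $\E_0$ refer to $g=0$.

Fix $a>0$ and let $k=\lceil a\sqrt{\ell/(2v)}\rceil$. Divide $I$ into $k$ equal intervals and remove a length $\ell^{1/4}$ from both ends of each. The remaining intervals have length $h\sim2\ell/k$. Choose one uniform point in each, independently, and move it to the nearest logit of a cut point. The displacement is $O(\ell^{-20})$. Call the results $\sigma_1,\dots,\sigma_k$, and put $\mu=\sum_i\delta_{\sigma_i}$.

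A unit mass at $\sigma$ contributes at most $e^{|\sigma|/2}$ to $|F'|$. So $|g|\le Ck\ell^{-10}$, and (\ref{dens}) defines an ordered model. Uniformly in the $\sigma_i$, we have $\|\zeta\|_\infty\to1$ and $\int_I(e^\zeta-1)\sim4vk\sim a\sqrt{8v\ell}$. Let $V=U/\sqrt{8v\ell}$. Proposition \ref{P}(b) gives, for every $x$ and uniformly over these models,
\begin{equation}
\Pr(V>x)\ge\Phi(a-x)-o(1). \label{V}
\end{equation}

Let $\Lambda$ be the likelihood ratio of the mixture. For two models $g_1,g_2$ with masses at $(\sigma_i)$ and $(\sigma_j')$, the product of the likelihood ratios has null mean
\[
\Big(1+\nu_2^2\int g_1g_2\Big)^{n_1}\Big(1+\nu_1^2\int g_1g_2\Big)^{n_2}\le\exp\Big(m\int g_1g_2\Big)=\exp\sum_{i,j}r(\sigma_i-\sigma_j').
\]
The terms with $i\ne j$ and the rounding contribute $o(1)$ to the exponent. Hence
\[
\E_0\Lambda^2\le(1+o(1))(1+4v/h)^k\to e^{a^2}.
\]
Let $\Lambda_A=\min(e^{aV-a^2/2},A)$. Then $\lim\E_0\Lambda_A^2\le e^{a^2}$. By (\ref{V}), $\liminf\E_0\Lambda\Lambda_A\ge\E\min(e^{aN+a^2/2},A)$, which tends to $e^{a^2}$ as $A\to\infty$. Therefore $\limsup\E_0(\Lambda-\Lambda_A)^2\to0$ as $A\to\infty$.

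Let $\psi$ be tests with $\limsup\E_0\psi\le\alpha$, and put $\lambda=e^{az_\alpha-a^2/2}$. From $\Lambda_A\psi\le\lambda\psi+(\Lambda_A-\lambda)_+$ we get
\[
\limsup\E_0\Lambda\psi\le\lambda\alpha+\E(e^{aN-a^2/2}-\lambda)_+=\Phi(a-z_\alpha).
\]
So along some sequence of models in the mixture, $\psi$ has power at most $\Phi(a-z_\alpha)+o(1)$. By (\ref{V}), domination with a factor $\kappa'>1$ would require power at least $\Phi(\kappa'a-z_\alpha)-o(1)$. This is a contradiction.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{T4}\label{PT4}}

Write $Q=Q_\A$ and $\sigma^2=\Var\,Q(\xi)$. Then $2\delta\le\sigma^2\le4\delta$ (Han et al., 2022, Lemma 2.4). Constants $C$ in this proof are absolute.

Let $\B$ be a maximal subset of $\A$ with mutual distances at least $1$, and let $k$ be its cardinality. Then $\A$ is covered by $k$ intervals of length $2$, and (\ref{Qprop}) gives $\delta\le Ck$. The matrix $(r(s-s'))_{s,s'\in\B}$ has bounded row sums, and therefore bounded operator norm. Functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value (Gebelein's inequality). Consequently, for square integrable $h_s$ and any $y$,
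\begin{equation}
\Var\sum_{s\in\B}h_s(\xi(s))\le C\sum_{s\in\B}\Var\,h_s(N),\qquad\sum_{s\in\B}y(s)^2\le C\|\dot y\|^2. \label{geb}
\end{equation}

\emph{A correction term.} Put $d_a(z)=(z-a)e^{az-a^2/2}$, so that $\E d_a(N+b)=be^{ab}$. Let
\[
d=d_0-\tfrac45d_3+\tfrac4{25}d_6,\qquad D(y)=\sum_{s\in\B}d(y(s)).
\]
Then $\E d(N+b)=b(1-\frac25e^{3b})^2$. So $D(Z)$ has mean zero under $H_0$ and non-negative mean under every alternative.

Nevertheless $D$ is negatively correlated with $Q$. For $s\in\B$ let $y_a=\xi+ar(\cdot-s)$. By the Cameron--Martin formula and (\ref{der}),
\[
\E[Q(\xi)d_a(\xi(s))]=\frac d{da}\E Q(y_a)=2\E L_{y_a}^*(s).
\]
For $a\ge0$ this lies in $[2a,2a+4\gamma]$, by $y_a(s)\le L_{y_a}^*(s)\le\widehat{y_a}(s)$ and Lemma \ref{L1}. Hence
\[
\mathrm{Cov}(Q(\xi),D(\xi))\le k\left(4\gamma-\tfrac{24}5+\tfrac4{25}(12+4\gamma)\right)<-0.4k .
\]
By (\ref{geb}), $\Var\,D(\xi)\le Ck$. The Cauchy--Schwarz inequality now gives $k\le C\sigma^2$. Thus $k$, $\delta$ and $\sigma^2$ are of the same order.

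\emph{Proof of (a).} Let $\widetilde Q=Q+\eta D$. Its null mean is $\delta$, and its null variance satisfies $\widetilde\sigma^2\le\sigma^2-0.8\eta k+C\eta^2k$. For a small absolute $\eta>0$ we obtain $\sigma/2\le\widetilde\sigma\le\sigma/\kappa_0$, with an absolute $\kappa_0>1$.

We use the second order Poincar\'e inequality (Chatterjee, 2009; Nourdin, Peccati and Reinert, 2009). It states that a standardized function $f$ of a standard normal vector, with two weak derivatives in $L^4$, is within Wasserstein distance $C(\E\|\nabla f\|^4\,\E\|\nabla^2f\|_{op}^4)^{1/4}$ of $N$. Here $\|\nabla Q\|^2=4Q$ and $\|\nabla^2Q\|_{op}\le2$, while
\[
\|\nabla D\|^2\le C\sum_\B d'(\xi(s))^2,\qquad\|\nabla^2D\|_{op}^4\le C\sum_\B d''(\xi(s))^4 .
\]
So both $(Q(\xi)-\delta)/\sigma$ and $(\widetilde Q(\xi)-\delta)/\widetilde\sigma$ are within distance $O(k^{-1/4})$ of $N$.

The new test rejects if $\widetilde Q(Z)>\delta+z_\alpha\widetilde\sigma$ or $\max_\B Z>2\sqrt{\log k}$. The second clause, a device of the kind used by Fan et al.\ (2015), has null probability at most $1/k$. So the size tends to $\alpha$. If $\max_\B\zeta>3\sqrt{\log k}$, the power tends to $1$.

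Suppose then that $\max_\B\zeta\le3\sqrt{\log k}$. Let $H=\E[Q(\xi+\zeta)-Q(\xi)]$. Since $\mu$ is carried by $\A$, where $L^*_y\ge y$, formula (\ref{der}) gives $H\ge\int\zeta\,d\mu=\|\dot\zeta\|^2$. By Theorem \ref{T1}, $Q(\xi+\zeta)=Q(\xi)+H+O_p(\sqrt H)$. The chi-bar-square test therefore has power $\Phi(H/\sigma-z_\alpha)+o(1)$, which is the formula of Han et al.\ (2022).

For $0\le b\le3\sqrt{\log k}$, the mean value theorem gives $\E(d(N+b)-d(N))^2\le b^2k^{o(1)}$. By (\ref{geb}), the variance of $D(\xi+\zeta)-D(\xi)$ is at most $k^{o(1)}H$. Its mean is non-negative, so
\[
\widetilde Q(\xi+\zeta)\ge\widetilde Q(\xi)+H-o_p(\sigma+H).
\]
The new test thus has power at least $\Phi(\kappa_0H/\sigma-z_\alpha)-o(1)$.

\emph{Proof of (b).} We use a uniform version of the half-space argument of Stein (1956). Pass to a subsequence on which $\delta$, and hence $k$, is bounded. Let $a^2$ be the critical value of $Q$. It is positive because $\alpha<1/2$, and bounded by Markov's inequality. Suppose that tests $\psi$ of asymptotic level $\alpha$ dominate.

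For a unit vector $\mathbf e$ in the cone, $\langle\mathbf e,\dot Z\rangle\le Q(Z)^{1/2}$. At the alternative $\dot\zeta=\lambda\mathbf e$, the chi-bar-square test thus accepts with probability at most $\Phi(a-\lambda)\le e^{\lambda a-\lambda^2/2}$. The same bound holds for $\psi$, up to $o(1)$. By a change of measure, for fixed $\lambda,\varepsilon>0$,
\[
\E_0\left[(1-\psi)1\{\langle\mathbf e,\dot Z\rangle>a+\varepsilon\}\right]\le e^{-\lambda\varepsilon}+o(1).
\]
As $\lambda$ is arbitrary, the left side tends to zero, uniformly in $\mathbf e$.

Let $\A'\subset\A$ be an $h$-dense subset of bounded cardinality. As in Lemma \ref{L2}(a),
\[
Q(\xi)^{1/2}\le Q_{\A'}(\xi)^{1/2}+C\sqrt k\max_{s,s'\in\A,\ |s-s'|\le h}\left(|\xi(s)-\xi(s')|+h|\xi(s')|\right).
\]
The last term tends to zero in probability as $h\to0$, uniformly along the subsequence, since $\A$ is covered by boundedly many intervals of length $2$. Also $Q_{\A'}(\xi)^{1/2}$ is the supremum of $\langle\mathbf e,\dot\xi\rangle_+$ over the unit vectors of a subcone of bounded dimension. Taking a finite net, we find boundedly many unit vectors $\mathbf e_i$ in the cone such that
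\[
Q(\xi)^{1/2}\le\max_i\langle\mathbf e_i,\dot\xi\rangle_++\varepsilon
\]
with probability at least $1-\varepsilon$. All chi densities are bounded by $1$, so $\Pr(a<Q(\xi)^{1/2}\le a+2\varepsilon)\le2\varepsilon$. It follows that $\limsup\E_0[(1-\psi)1\{Q>a^2\}]\le3\varepsilon$ for every $\varepsilon>0$. Together with the level condition, this gives $\E_0|\psi-1\{Q>a^2\}|\to0$.

The alternatives $\dot\zeta=(a+1)\mathbf e$ have bounded norm, so they are contiguous to $H_0$. Along them the two powers differ by $o(1)$. The power of the chi-bar-square test there is at least $\Phi(1)>\alpha$, and it is bounded away from $1$ by the Neyman--Pearson lemma. This contradicts (\ref{dom}).\ \rule{0.5em}{0.5em}

\end{document}
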